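# How Far Topology Matters in Optimal Battery Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of unlimited-capacity batteries in a lossless DC grid whose linear generation cost varies over time but not across buses. Sun, Wei and Yi showed that, for one battery, topology enters the optimal cost only through the weighted degree. On general meshed grids their theorem needs unit admittance and a hypothesis on the optimal dual variables. We determine what holds without these two hypotheses, for $k$ batteries.

Suppose that the demand and the spare generation at each bus are at least a fraction $\alpha\in(0,1]$ of its weighted degree, and let $\rho$ be the ratio between the largest and smallest angle limits of the lines. Then the saving is determined, up to a factor $1-\delta$, by the grid within $O(k\rho\alpha^{-2}\log(2/\delta))$ hops of the batteries. For $\rho\ge2$, and $\alpha,\delta$ below absolute constants, this radius is optimal in all four parameters at once. For one battery and $\alpha=1$ we obtain an exact formula, in which a shortest-path degree replaces the weighted degree. We also find the sharp threshold for the weighted-degree formula at unit admittance, correcting an earlier condition. Finally, we give a $(1-\delta)$-optimal placement algorithm for arbitrary topologies. It runs in linear time when the maximum degree, the horizon and the parameters above are fixed.

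## I. Introduction

A battery lowers generation cost by moving energy from cheap periods to expensive ones. Line limits restrict how much it can move, so its value depends on its location. In a meshed grid, Kirchhoff's voltage law couples all the lines of a cycle, and it is unclear how much of the grid must be examined to evaluate a site.

Theoretical work on storage placement includes structural results for generators attached by a single line [2], the marginal value of small devices [3], conditions for submodularity [4], and loss minimization on radial networks [5].

The closest work is that of Sun, Wei and Yi [1], whose model we adopt. They express the optimal cost with one battery through the maximum inflow and outflow at its bus. Their Theorem 5 states that both equal the weighted degree. It assumes unit admittance, and that demand and spare generation dominate each incident line capacity. It also assumes that the KKT system has a solution of a special local form, a hypothesis that can fail. They support it for trees, for equal capacities and, in their Theorem 6, for nearly equal capacities. Their placement algorithm applies to weakly-cyclic grids. Arbitrary topologies and multiple batteries are left open.

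Locality has also been studied for other optimization problems. Decay of sensitivity is known for strongly convex network flow on expanders [6], and for nonlinear programs under strong second-order sufficiency and linear independence of the active constraints [7]. Packing and covering linear programs admit local approximations [8]. These results do not cover our problem, which is linear, may be degenerate, and has coefficients of both signs.

This paper asks two questions. What replaces the weighted degree on an arbitrary grid? How far from the batteries can topology affect their value?

Our contributions are as follows. The parameters $\alpha$ and $\rho$ are as in the abstract, and $D$ is the maximum degree.

- For one battery and large enough demand and spare generation, we derive the optimal cost for arbitrary topology, admittances and capacities (Theorem 1). This yields the sharp form of [1, Theorem 6], which needs a correction (Corollary 1 and Remark 1).
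- Our main result holds for every $\alpha\in(0,1]$. The grid within $O(k\rho\alpha^{-2}\log(2/\delta))$ hops determines the saving of $k$ batteries up to a factor $1-\delta$ (Theorem 2). Under the assumptions of [1, Theorem 5] with the KKT hypothesis deleted, the radius is $O(k\rho D^2\log(2/\delta))$.
- We prove a matching lower bound under those same assumptions, for $D\ge91$, $\rho\ge2$ and $\delta\le10^{-4}$ (Theorem 3). In this class no fixed radius determines the saving exactly.
- We derive a placement algorithm for $k$ batteries that is $(1-\delta)$-optimal and runs in linear time when $k,D,\rho,\alpha,\delta$ and the horizon are fixed (Theorem 4).

We write $x^+=\max\{x,0\}$, $\mathbf 1$ for the all-ones vector, and $\mathcal N(i)$ for the neighbors of bus $i$. The least number of lines on a path from $i$ to a set $S$ is $\operatorname{hop}(i,S)$. The *$r$-ball* of $S$ is the subnetwork induced by the buses with $\operatorname{hop}(i,S)\le r$, together with its bus and line data.

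Section II presents the model, Section III the analysis and Section IV the algorithm. Section V concludes. The lower bound is proved in the Appendix.

## II. Model

### A. DC Power Flow

Let $G=(N,E)$ be a connected simple graph with $n\ge2$ buses. Line $ij$ has admittance $y_{ij}>0$ and capacity $f_{ij}>0$. Its angle limit, or *length*, is $\ell_{ij}=f_{ij}/y_{ij}$. Phase angles $\theta$ produce the injections
$$(B\theta)_i=\sum_{j\in\mathcal N(i)}y_{ij}(\theta_i-\theta_j).$$
We call $\theta$ *admissible* if it respects the line limits, that is, $|\theta_i-\theta_j|\le\ell_{ij}$ on every line. The weighted degree and the length ratio are
$$w_i=\sum_{j\in\mathcal N(i)}f_{ij},\qquad \rho=\frac{\max_{e\in E}\ell_e}{\min_{e\in E}\ell_e}.$$

In period $t\in\{1,\dots,T\}$, bus $i$ has demand $d_{i,t}\ge0$, generation capacity $\tilde g_{i,t}$ and spare generation $s_{i,t}=\tilde g_{i,t}-d_{i,t}$. The following assumption holds throughout.

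**Assumption 1** (Homogeneous cost and self-sufficiency). In period $t$ all generators have the same unit cost $c(t)>0$. Moreover, $s_{i,t}\ge0$ for all $i,t$.

The *margin* of bus $i$ is $m_i=\min_t\min\{d_{i,t},s_{i,t}\}$. The bus can always absorb or supply this much power.

**Assumption 2** (Relative margin). For some $\alpha\in(0,1]$, we have $m_i\ge\alpha w_i$ at every bus.

We call a grid *standard* if all admittances equal one and
$$d_{i,t}>f_{ij},\qquad s_{i,t}\ge f_{ij}\qquad\text{for all } i,\ t,\ j\in\mathcal N(i).$$
These are Assumptions 3–5 of [1]. A standard grid with degrees at most $D$ satisfies Assumption 2 with $\alpha=1/D$.

### B. Optimal Battery Placement

Let $S\subseteq N$ be the set of battery buses, and let $u_{i,t}$ be the discharge at bus $i$. As in [1], the energy capacity is unlimited and the initial charge is free, so only the cyclic condition restricts $u$. The dispatch problem is
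$$
\begin{aligned}
\min_{g,\theta,u}\quad&\sum_t c(t)\mathbf 1'g_t\\
\text{s.t.}\quad&g_t+u_t-d_t=B\theta_t,\quad \theta_t\text{ admissible},\quad 0\le g_t\le\tilde g_t,\\
&\sum_t u_t=0,\qquad u_{i,t}=0\ \text{ for } i\notin S.
\end{aligned}\tag{P}
$$
We call the first row of constraints the *network constraints* of period $t$.

Since $\mathbf 1'B=0$, the cost equals $\sum_tc(t)\mathbf 1'd_t-\sum_tc(t)\mathbf 1'u_t$. The first sum is the cost without batteries. The *saving* $V(S)$ is the maximum of the second sum, and $V(S)\ge0$ because the batteries may stay idle. The placement problem is to maximize $V(S)$ subject to $|S|\le k$.

### C. Maxflow Decomposition

Consider one battery at bus $b$. Let $F^{\rm out}_{b,t}$ and $F^{\rm in}_{b,t}$ be the maxima of $(B\theta)_b$ and $-(B\theta)_b$ over admissible $\theta$ with $-d_{i,t}\le(B\theta)_i\le s_{i,t}$ for all $i\ne b$. The next lemma is [1, Theorem 3] in dual form.

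**Lemma 1.** *For every bus $b$,*
$$V(\{b\})=\min_{\eta\in\mathbb R}\sum_t\Big[(F^{\rm in}_{b,t}+s_{b,t})(\eta-c(t))^++(F^{\rm out}_{b,t}+d_{b,t})(c(t)-\eta)^+\Big].$$

*Proof.* The network constraints allow exactly the values $u_{b,t}\in[-F^{\rm in}_{b,t}-s_{b,t},\,F^{\rm out}_{b,t}+d_{b,t}]$. Apply LP duality with multiplier $\eta$ for the constraint $\sum_tu_{b,t}=0$. ∎

## III. Theoretical Analysis

### A. Sufficiently Large Margins

Let $\operatorname{dist}$ be the shortest-path distance for the lengths $\ell$. Define the *geodesic degree*
$$\gamma_b=\sum_{j\in\mathcal N(b)}y_{bj}\operatorname{dist}(b,j)\le w_b .$$
For $i\ne b$, consider the neighbors $j$ of $b$ that lie in the same component of $G-b$ as $i$. Let $\Delta_i$ be the difference between the largest and smallest values of $\operatorname{dist}(b,j)$ among them. Put $f_{bi}=0$ if $i\notin\mathcal N(b)$.

**Theorem 1.** *On every grid, $F^{\rm in}_{b,t}\le\gamma_b$ and $F^{\rm out}_{b,t}\le\gamma_b$. Suppose that*
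$$m_i\ge f_{bi}+\sum_{j\in\mathcal N(i)\setminus\{b\}}\min\{f_{ij},\,y_{ij}\Delta_i\}\qquad\text{for all } i\ne b.\tag{1}$$
*Then both bounds are equalities in every period, and*
$$V(\{b\})=\min_\eta\sum_t\Big[\gamma_b|c(t)-\eta|+s_{b,t}(\eta-c(t))^++d_{b,t}(c(t)-\eta)^+\Big].$$
*Condition (1) holds for every $b$ if Assumption 2 holds with $\alpha=1$.*

*Proof.* Summing the line limits along a shortest path gives $|\theta_j-\theta_b|\le\operatorname{dist}(b,j)$, a bound familiar from transmission planning [9], [10]. Hence $|(B\theta)_b|\le\gamma_b$.

For the converse, set $\theta_b=0$. In each component of $G-b$, let $a$ and $A$ be the smallest and largest distances from $b$ to its neighbors in that component. On the component, set
$$\theta_i=\min\{\operatorname{dist}(b,i),A\}.$$
This vector is admissible, and $(B\theta)_b=-\gamma_b$. A shortest path from $b$ to $i$ passes through one of those neighbors, so $\theta_i\in[a,A]$. A line $ij$ inside the component therefore carries at most $\min\{f_{ij},y_{ij}\Delta_i\}$. By (1), $|(B\theta)_i|\le m_i$ for $i\ne b$. Thus $\theta$ attains the inflow bound and $-\theta$ attains the outflow bound.

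The formula follows from Lemma 1. The last claim holds because the right side of (1) is at most $w_i$. ∎

On a tree, or when all lengths are equal, $\Delta_i=0$ and $\gamma_b=w_b$. Condition (1) then reads $m_i\ge f_{bi}$, so we recover the tree and equal-capacity cases of [1, Theorem 5]. In general the two degrees differ. A unit-admittance triangle with $f_{b1}=10$ and $f_{b2}=f_{12}=1$ has $w_b=11$ but $\gamma_b=3$.

**Corollary 1.** *Fix an integer $D\ge2$, capacities $0<\underline f\le\overline f$, and $\underline m\ge0$. Consider all unit-admittance grids with degrees at most $D$, capacities in $[\underline f,\overline f]$ and margins at least $\underline m$. The identity $F^{\rm in}_{b,t}=F^{\rm out}_{b,t}=w_b$ holds for all $b,t$ in all these grids if and only if*
$$\overline f\le2\underline f\qquad\text{and}\qquad\underline m\ge D\overline f-(D-1)\underline f.\tag{2}$$

*Proof.* Assume (2). A path with two or more lines has length at least $2\underline f\ge\overline f$, so every line is a shortest path. Hence $\gamma_b=w_b$ and $\Delta_i\le\overline f-\underline f$. The right side of (1) is at most $\overline f+(D-1)(\overline f-\underline f)\le\underline m$, and Theorem 1 applies.

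Conversely, take the complete graph on $D+1$ buses with $d_{i,t}=s_{i,t}=\underline m$. Give one line $bi$ capacity $\overline f$ and all other lines capacity $\underline f$. An inflow or outflow of $w_b$ saturates every line at $b$ in the same direction, which fixes all angle differences. Each of the other $D-1$ lines at $i$ then carries $\overline f-\underline f$, and $|(B\theta)_i|=\overline f+(D-1)(\overline f-\underline f)$. Feasibility forces (2). ∎

**Remark 1.** Theorems 5 and 6 of [1] together assert the weighted-degree identity on standard grids with
$$\overline f/\underline f\le\min\{2,D/(D-2)\}\qquad\text{and}\qquad d_{i,t}\ge(D-1)\overline f-(D-2)\underline f .$$
This demand bound is too small. Take the complete graph above with $D=3$, $\overline f=2$, $\underline f=1$ and $\underline m=3$. It meets all these conditions, but an outflow of $w_b=4$ would force bus $i$ to absorb $4>3$. Corollary 1 gives the correct margin. With that margin, the restriction $\overline f/\underline f\le D/(D-2)$ is unnecessary.

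### B. Arbitrary Margins and Multiple Batteries

When (1) fails, the buses near a battery may be unable to balance the loop flows that it causes, and must pass the imbalance outward. We now bound how far this process needs to go.

For an integer $r\ge1$, let $V_r(S)$ be the saving in (P) under the additional constraint
$$\theta_{i,t}=0\quad\text{whenever }\operatorname{hop}(i,S)\ge r.\tag{3}$$
Under (3), every line that carries power lies in the $r$-ball of $S$, and every bus outside the ball serves its own load. So $V_r(S)$ depends only on the costs and on that ball.

**Theorem 2.** *Let Assumption 2 hold, let $1\le|S|\le k$ and $\delta\in(0,1)$, and let*
$$r\ge16(k+1)\,\rho\,\alpha^{-2}\ln(2/\delta).\tag{4}$$
*Then*
$$(1-\delta)V(S)\le V_r(S)\le V(S).$$
*In particular, this holds with $\alpha=1/D$ on every standard grid with degrees at most $D$.*

The radius is independent of $n$, of $T$ and of the costs. The proof rests on one observation. If a bus scales its injection by $1-Q$, it frees a fraction $Q$ of its margin. The freed margin can balance the error caused by scaling slightly more at the next bus. This lets $Q$ grow geometrically from a small value at the batteries. The use of exponential weights is in the spirit of Agmon's decay estimates [11].

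**Definition 1.** Let $\theta$ be admissible. An admissible vector $\psi$ is a *damping* of $\theta$ with weights $Q_i\in[0,1]$ if
$$\big|(\psi_i-\psi_j)-(1-Q_i)(\theta_i-\theta_j)\big|\le\alpha Q_i\ell_{ij}\qquad\text{for all } i\text{ and } j\in\mathcal N(i).$$

**Lemma 2.** *Let Assumption 2 hold, and let $(g,\theta,u)$ satisfy the network constraints of one period. Let $\psi$ be a damping of $\theta$ with weights $Q_i$, and put $\hat u_i=(1-Q_i)u_i$. Then $(\hat g,\psi,\hat u)$ satisfies the same constraints for some $\hat g$.*

*Proof.* Put $\xi_i=(B\psi)_i-(1-Q_i)(B\theta)_i$. Multiplying the inequality of Definition 1 by $y_{ij}$ and summing over $j$ gives $|\xi_i|\le\alpha Q_iw_i\le Q_im_i$. Define $\hat g=d+B\psi-\hat u$. Then
$$\hat g_i-d_i=(1-Q_i)(g_i-d_i)+\xi_i .$$
This lies in $[-d_i,s_i]$, because $g_i-d_i$ does and $m_i\le\min\{d_i,s_i\}$. ∎

*Proof of Theorem 2.* The upper bound is immediate. For the lower bound, rescale the admittances and angles so that $1/\rho\le\ell_{ij}\le1$ while all flows are unchanged. Put
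$$\beta=\alpha/4,\qquad\varepsilon=\delta/2,\qquad L=\beta^{-1}\ln(1/\varepsilon),\qquad\Gamma=e^{\beta(1+\beta)}.$$
By convexity of the exponential and $e^{9/16}<2$,
$$(1+\beta)\Gamma\le e^{\beta(2+\beta)}\le e^{9\alpha/16}\le1+\alpha.\tag{5}$$
Take an optimal solution of (P), fix a period, and let $\theta$ be its angle vector. We damp $\theta$ twice.

*Step 1: bounding the angles.* Define
$$\kappa(z)=\min\Big\{1,\ \varepsilon\exp\big(\beta\min_{b\in S}|z-\theta_b|\big)\Big\}.$$
The function $1-\kappa$ takes values in $[0,1]$ and vanishes outside at most $k$ intervals of length $2L$. It therefore has a 1-Lipschitz antiderivative $\Phi$ with $|\Phi|\le kL$. The vector $x_i=\Phi(\theta_i)$ is admissible.

On a line $ij$ we have $x_i-x_j=(1-\bar\kappa)(\theta_i-\theta_j)$, where $\bar\kappa$ is the mean of $\kappa$ between $\theta_j$ and $\theta_i$. Since $\ln\kappa$ is $\beta$-Lipschitz and $|\theta_i-\theta_j|\le1$,
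$$|\bar\kappa-\kappa(\theta_i)|\le(e^\beta-1)\kappa(\theta_i)\le\alpha\kappa(\theta_i).$$
So $x$ is a damping of $\theta$ with weights $\kappa(\theta_i)$. These weights equal $\varepsilon$ on $S$, and $|x_i|\le kL$ everywhere.

*Step 2: bringing distant angles to zero.* Define
$$\tau(z)=\max\{\varepsilon,e^{-\beta z}\}\quad(z\ge0),\qquad\tau(z)=2-\tau(-z)\quad(z<0).$$
This function is positive, continuous and nonincreasing, and $1-\tau$ is odd. Moreover $\ln\tau$ is $\beta$-Lipschitz. This is clear for $z\ge0$, and for $z<0$ it follows from $\tau\ge1$ and $|\tau'|\le\beta$ almost everywhere.

For $v\in\mathbb R$ and $a\ge0$, put
$$\Psi(v,a)=\frac12\int_{a-v}^{a+v}(1-\tau(z))\,dz,\qquad Q(v,a)=\frac{\tau(a+v)+\tau(a-v)}2 .$$
By monotonicity of $\tau$, we have $0<Q(v,a)\le Q(v,0)=1$. The function $\Psi$ is continuously differentiable, with
$$\Psi(v,0)=0,\qquad\partial_v\Psi=1-Q,\qquad|\partial_a\Psi|=\tfrac12|\tau(a-v)-\tau(a+v)|\le Q.\tag{6}$$
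Now set
$$a_i=\frac\beta\rho\big(r-\operatorname{hop}(i,S)\big)^+,\qquad\psi_i=\Psi(x_i,a_i),\qquad Q_i=Q(x_i,a_i).$$

On a line $ij$ we have $|x_i-x_j|\le\ell_{ij}$ and $|a_i-a_j|\le\beta/\rho\le\beta\ell_{ij}$. Let $\bar Q$ be the mean of $Q$ on the segment from $(x_j,a_j)$ to $(x_i,a_i)$. Integrating (6) along the segment gives
$$\big|(\psi_i-\psi_j)-(1-\bar Q)(x_i-x_j)\big|\le\beta\bar Q\ell_{ij}.\tag{7}$$
Hence $|\psi_i-\psi_j|\le(1-\bar Q+\beta\bar Q)\ell_{ij}\le\ell_{ij}$, and $\psi$ is admissible.

Along the segment, each of $a+v$ and $a-v$ changes by at most $1+\beta$. Thus $\Gamma^{-1}Q_i\le\bar Q\le\Gamma Q_i$. Combining this with (7) and (5),
$$\big|(\psi_i-\psi_j)-(1-Q_i)(x_i-x_j)\big|\le(\Gamma-1+\beta\Gamma)Q_i\ell_{ij}\le\alpha Q_i\ell_{ij}.$$
So $\psi$ is a damping of $x$ with weights $Q_i$.

If $\operatorname{hop}(i,S)\ge r$, then $a_i=0$ and so $\psi_i=0$. If $b\in S$, then (4) gives $a_b=\beta r/\rho\ge(k+1)L$. Therefore $a_b\pm x_b\ge L$, and $Q_b=\varepsilon$.

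*Step 3: assembling the periods.* Apply Lemma 2 twice in every period. The resulting dispatch satisfies the network constraints and (3). Its battery schedule is exactly $(1-\varepsilon)^2u$, with the same factor in all periods, so the cyclic condition still holds. Its saving is $(1-\varepsilon)^2V(S)\ge(1-\delta)V(S)$. ∎

**Remark 2.** The proof only multiplies the battery schedule by a constant in $[0,1]$. Theorem 2 therefore remains true under any storage constraints that are preserved by such scaling. These include power ratings and finite energy capacities with a free initial charge.

The KKT hypothesis of [1] is used there to show that all buses without a battery share one locational marginal price (LMP). An approximate form of this property holds far from the batteries without that hypothesis.

**Corollary 2.** *In the setting of Theorem 2, take any optimal dual solution of (P). Let $\lambda_{i,t}$ be the LMPs, and let $\mu_{e,t}$ be the sum of the two flow-limit multipliers of line $e$. Let $E_r$ be the set of lines with both ends at least $r$ hops from $S$. Then*
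$$\sum_t\Big[\sum_{i:\,\operatorname{hop}(i,S)>r}m_i\,|\lambda_{i,t}-c(t)|+\sum_{e\in E_r}f_e\,\mu_{e,t}\Big]\le\delta V(S).$$

*Proof.* In a linear program, the excess cost of a feasible point equals the sum of its inequality slacks weighted by the optimal multipliers. Apply this to a dispatch attaining $V_r(S)$, whose excess cost is at most $\delta V(S)$.

A line $e\in E_r$ carries no flow, so both of its slacks equal $f_e$. A bus more than $r$ hops from $S$ has $g_{i,t}=d_{i,t}$, so both of its generation slacks are at least $m_i$. By stationarity in $g_{i,t}$, its two generation multipliers differ by $|\lambda_{i,t}-c(t)|$, so their sum is at least this large. All remaining terms are nonnegative. ∎

### C. Optimality of the Radius

The next theorem shows that, in the worst case, the order of (4) cannot be reduced. This applies to $V_r$ and to every other local estimate of the saving.

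**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge1$ and $D\ge91$ be integers, let $\rho\ge2$, and let $0<\delta\le10^{-4}$. There are two standard grids $G$ and $G'$ on the same buses, with $T=2$, the same costs, degrees at most $D$ and capacities in $[1/\rho,1]$, and a set $S$ of $k$ buses, such that:*

1. *the $h$-balls of $S$ in $G$ and $G'$ coincide for some $h\ge c_0\,k\rho D^2\ln(1/\delta)$;*
2. *$V_G(S)<(1-\delta)V_{G'}(S)$.*

An estimate computed from the $h$-ball takes the same value on both grids, so it cannot lie in $[(1-\delta)V,V]$ for both. Taking $D=\lfloor1/\alpha\rfloor$ shows that (4) is optimal up to an absolute constant whenever $\alpha\le1/91$, $\rho\ge2$ and $\delta\le10^{-4}$.

For one battery on a standard grid, equal capacities make the weighted degree exact. Once capacities may differ by a factor of two, the required radius is $\Theta(D^2\log(1/\delta))$ in the stated range of $D$ and $\delta$.

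The square has a physical explanation. In our construction, nearly saturating the battery's lines requires an angle difference of order $D\log(1/\delta)$ to build up in the surrounding grid. A second path closes a cycle around this region, and it can sustain an angle difference of only $O(1/(\rho D))$ per hop. Even a very long cycle of this kind lowers the saving.

## IV. Battery Placement Algorithm for Arbitrary Topologies

For $k=1$ and $\alpha=1$, Theorem 1 gives the exact optimal site after $n$ shortest-path computations. For the general case we use Theorem 2.

Let $r$ be the least integer satisfying (4). Let $M\le(D+1)^{2kr}$ be the largest number of buses within $2kr$ hops of a bus. Call two buses *close* if they are at most $2r$ hops apart. A *cluster* is a nonempty set of at most $k$ buses that is connected under this relation. Two clusters are *compatible* if no bus of one is close to a bus of the other.

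**Algorithm 1.**

1. Compute $V_r(C)$ for every cluster $C$, by solving (P) with (3) on the $r$-ball of $C$.
2. For each size $1,\dots,k$, keep the $kM^k$ clusters of largest value, or all of them if there are fewer.
3. Among families of pairwise compatible kept clusters with at most $k$ buses in total, find one of largest total value. Return its union $\hat S$.

**Theorem 4.** *Under Assumption 2, Algorithm 1 returns a set with $|\hat S|\le k$ and*
$$V(\hat S)\ge(1-\delta)\max_{|S|\le k}V(S).$$
*It solves at most $nM^k$ linear programs, each on at most $M$ buses. For fixed $k,D,\rho,\alpha,\delta$ and $T$, it uses $O(n)$ arithmetic operations.*

*Proof.* Every set $S$ of at most $k$ buses splits into pairwise compatible clusters. Their $r$-balls are disjoint, and under (3) no constraint involves free variables from two different balls. Hence $V_r(S)$ is the sum of $V_r(C)$ over these clusters.

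A cluster that contains a bus close to $i$ lies within $2kr$ hops of $i$. There are at most $M^k$ such clusters, and so at most $nM^k$ clusters in all.

Suppose that a family maximizing $V_r$ uses a discarded cluster $C$. The other clusters of the family contain at most $k-1$ buses, so at most $(k-1)M^k$ clusters are incompatible with them. Some kept cluster of size $|C|$ can therefore replace $C$ without loss. Repeating this exchange shows that $\hat S$ maximizes $V_r$ over sets of at most $k$ buses. For an optimal placement $S^*$, Theorem 2 gives
$$V(\hat S)\ge V_r(\hat S)\ge V_r(S^*)\ge(1-\delta)V(S^*).$$

The $r$-ball of a cluster lies within $2kr$ hops of any of its members, so it has at most $M$ buses. With the parameters fixed, each linear program and the search in Step 3 have bounded size. ∎

The constants in this bound are very large. The theorem describes the dependence on $n$, and we make no claim about running time on practical systems.

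## V. Conclusion

We determined how far topology affects the value of storage when generation costs are homogeneous and every bus has relative margin $\alpha$. For one battery and $\alpha=1$, topology enters only through the geodesic degree. For general $\alpha$ and $k$ batteries, its influence decays exponentially on the scale of $k\rho\alpha^{-2}$ hops. This scale is optimal for $\rho\ge2$ and small $\alpha$.

The grids of Theorem 3 contain exponentially large trees, so a smaller radius may suffice for grids of polynomial growth. Costs that vary across buses and transmission losses also remain open.

## Appendix: Proof of Theorem 3

Put
$$p=\Big\lfloor\frac{D-1}{30}\Big\rfloor,\quad q=10p,\quad R=\frac{3p+1}{10},\quad K=\Big\lfloor\log_3\frac1{5\delta}\Big\rfloor,\quad h=\Big\lfloor\frac{k\rho pKR}2\Big\rfloor.$$
Then $p\ge3$, $R\ge1$ and $K\ge5$. Also $h\ge c_0k\rho D^2\ln(1/\delta)$ for an absolute constant $c_0>0$. All admittances below equal one.

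### A. The Two Grids

A *layer* is a set of $q$ buses. To *join* two sets is to place a line between each bus of one and each bus of the other. A *chain of length $j$* from layer $X$ to layer $Y$ is a sequence $X=X_0,X_1,\dots,X_j=Y$ in which the intermediate layers are new and consecutive layers are joined.

A *block* has two buses $b$ and $z$, and layers $H$, $J_0,\dots,J_K$ and $P_0,\dots,P_{K-1}$. They are connected as follows.

- Join $b$ to $J_0$ and to $P_0$ with capacity $1$, and to $H$ with capacity $1/2$.
- Join $H$ to $J_0$, and $z$ to $J_K$, with capacity $1$.
- For $1\le a\le K$, add two *feeder* chains of length $p$ and capacity $1$. One runs from $J_{a-1}$ to $J_a$, and the other from $P_{a-1}$ to $J_a$.
- For $1\le a<K$, add a chain of length $\lceil R\rceil$ from $P_{a-1}$ to $P_a$, with capacity $R/\lceil R\rceil\in[1/2,1]$.

Take $k$ blocks, with buses $b_\nu$ and $z_\nu$ in block $\nu$, and put $S=\{b_1,\dots,b_k\}$. For $\nu<k$, add a line of capacity $1$ from $z_\nu$ to $b_{\nu+1}$.

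Next take two complete $q$-ary trees of depth $h$. Attach the root of one to $b_1$, and the root of the other to $z_k$, each by a single line. These two lines and all tree lines have capacity $1/\rho$. The result is $G'$. To obtain $G$, add a perfect matching of capacity $1/\rho$ between the leaves of the two trees.

All degrees are at most $3q+1\le D$, and all capacities lie in $[1/\rho,1]$. The leaves are $h+1$ hops from $S$, so the $h$-balls coincide once both grids receive the same bus data.

To specify these data, define reference angles $\theta^*$ on a block:
$$\theta^*_b=0,\qquad\theta^*(H)=\tfrac12,\qquad\theta^*(J_a)=\theta^*(P_a)=1+aR,\qquad\theta^*_z=1+KR.$$
Interpolate linearly on the chains between the layers $P_a$. On a feeder chain, let the angle rise from $X_{j-1}$ to $X_j$ by
$$\sigma_j=\frac{2(2p+1-j)}q,\qquad1\le j\le p.$$
These increments sum to $R$ and lie in $(0,2/5]$, so $\theta^*$ is well defined and admissible.

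Call the intermediate layers of the feeder chains, and the layers $J_0,\dots,J_{K-1}$, *critical*. On critical layers the injection $(B\theta^*)_i$ equals
$$
\begin{cases}
q(\sigma_j-\sigma_{j+1})=2&\text{inside a feeder chain},\\
q(2\sigma_p-\sigma_1)=4&\text{on }J_a,\ 1\le a<K,\\
1+q/2-q\sigma_1=p+1&\text{on }J_0.
\end{cases}
$$
Let $m_i$ be this injection at critical buses, $2/\rho$ at tree buses, $2$ at battery buses, and $2w_i$ elsewhere. Set $d_{i,t}=s_{i,t}=m_i$ for $t=1,2$, and take $c(1)=1$ and $c(2)=2$. Each $m_i$ exceeds every capacity at $i$, so both grids are standard.

### B. Reduction to Inflow

Call $\theta$ *feasible* if it is admissible and $|(B\theta)_i|\le m_i$ for $i\notin S$. Let $I(\theta)=-\sum_{b\in S}(B\theta)_b$. In either grid,
$$V(S)=2k+\max_{\theta\text{ feasible}}I(\theta).\tag{8}$$
Indeed, the saving of a dispatch is $-\sum_{b\in S}u_{b,1}\le2k+I(\theta_1)$. Equality is attained by taking $\theta_1=\theta$, $\theta_2=-\theta$ and $u_{b,1}=-u_{b,2}=(B\theta)_b-2$.

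Let $W=\sum_{b\in S}w_b\le k(5q/2+1)$. Clearly $I(\theta)\le W$.

In $G'$, use $\theta^*$ on each block, shifted so that $\theta_{b_{\nu+1}}=\theta_{z_\nu}-1$. Give the first tree the constant angle $\theta_{b_1}+1/\rho$, and the second tree the constant angle $\theta_{z_k}$. This vector is feasible, and every line at $S$ carries its full capacity inward. Hence
$$V_{G'}(S)=2k+W\le3kq.\tag{9}$$

### C. Deficits Within a Block

Now let $\theta$ be feasible in $G$, and write $\theta(X)$ for its mean on a set $X$. For a layer $X$ in the block of $b$, define the *deficit*
$$e(X)=\theta^*(X)-\big(\theta(X)-\theta_b\big),$$
and put $e_a=e(J_a)$. The line limits give $e(H)\ge0$, $e_0\ge0$ and $e(P_a)\ge0$ for all $a$. We claim that
$$e_0\ge\frac{10}{10p+11}\,3^{1-K}e_K.\tag{10}$$

At a critical bus, feasibility gives $(B\theta)_i\le(B\theta^*)_i$. Averaging over an intermediate layer of a feeder chain yields $2e(X_j)\ge e(X_{j-1})+e(X_{j+1})$. So $e$ is concave along each feeder chain. If $X$ is one end of such a chain, $X'$ is the next layer and $X''$ is the other end, then
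$$e(X)-e(X')\le\frac{e(X)-e(X'')}p.\tag{11}$$

For $1\le a<K$, three feeder chains meet at $J_a$. Averaging over $J_a$ and using (11) gives
$$3e_a\ge e_{a-1}+e_{a+1}+e(P_{a-1})\ge e_{a-1}+e_{a+1}.\tag{12}$$
At $J_0$ the same argument gives $e_0+q\big(e_0-e(H)\big)+(q/p)(e_0-e_1)\ge0$. Therefore
$$(10p+11)e_0\ge10e_1.\tag{13}$$

If $e_K<0$, then (10) follows from $e_0\ge0$. Otherwise every $e_a$ is nonnegative, since a negative minimum at an interior index would contradict (12). Then (12) gives $e_{a+1}\le3e_a$ for $1\le a<K$. Together with (13), this proves (10).

### D. The Effect of the Long Cycle

Consider either tree, with the root at level $0$, and let $1\le j\le h$. By power balance on levels $0,\dots,j-1$, the total flow between levels $j-1$ and $j$ has absolute value at most
$$\frac1\rho+\frac2\rho\,(1+q+\dots+q^{j-1})\le\frac{5q^{j-1}}\rho.$$
This flow equals $q^j$ times the difference between the mean angles of the two levels. That difference is therefore at most $5/(\rho q)$ in absolute value.

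The two root lines and the matching each contribute a difference of at most $1/\rho$. Summing from $b_1$ to $z_k$ through the trees,
$$\theta_{z_k}-\theta_{b_1}\le\frac3\rho+\frac{10h}{\rho q}\le\frac32+\frac{kKR}2.$$

Use the superscript $\nu$ for block $\nu$. The line limits give $\theta(J_K^\nu)\le\theta_{z_\nu}+1$, and $\theta_{z_\nu}\le\theta_{b_{\nu+1}}+1$ for $\nu<k$. Hence
$$\sum_\nu e_K^\nu\ \ge\ k(1+KR)-(2k-1)-(\theta_{z_k}-\theta_{b_1})\ \ge\ \frac{k(KR-3)}2\ \ge\ kR,$$
where the last step uses $K\ge5$ and $R\ge1$.

The lines from $J_0^\nu$ to $b_\nu$ deliver $qe_0^\nu$ less than their total capacity. By (10),
$$W-I(\theta)\ \ge\ q\sum_\nu e_0^\nu\ \ge\ kq\,3^{1-K}\,\frac{3p+1}{10p+11}\ >\ \frac{3kq}{5\cdot3^K}\ \ge\ 3kq\,\delta .$$
Take $\theta$ to be a maximizer in (8) for $G$. Then (9) gives $V_{G'}(S)-V_G(S)>\delta V_{G'}(S)$, which is the second claim of the theorem. ∎

## References

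[1] R. Sun, E. Wei and L. Yi, "Optimal battery placement in power grid," arXiv:2507.10123, 2025.

[2] C. Thrampoulidis, S. Bose and B. Hassibi, "Optimal placement of distributed energy storage in power networks," *IEEE Trans. Autom. Control*, vol. 61, no. 2, 2016.

[3] S. Bose and E. Bitar, "The marginal value of networked energy storage," arXiv:1612.01646, 2016.

[4] J. Qin, I. Yang and R. Rajagopal, "Submodularity of storage placement optimization in power networks," *IEEE Trans. Autom. Control*, vol. 64, no. 8, 2019.

[5] Y. Tang and S. H. Low, "Optimal placement of energy storage in distribution networks," *IEEE Trans. Smart Grid*, vol. 8, no. 6, 2017.

[6] P. Rebeschini and S. Tatikonda, "Locality in network optimization," arXiv:1509.06246.

[7] S. Shin, M. Anitescu and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," arXiv:2101.03067.

[8] F. Kuhn, T. Moscibroda and R. Wattenhofer, "Local computation: Lower and upper bounds," *J. ACM*, vol. 63, no. 2, 2016.

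[9] S. Binato, M. V. F. Pereira and S. Granville, "A new Benders decomposition approach to solve power transmission network design problems," *IEEE Trans. Power Syst.*, vol. 16, no. 2, 2001.

[10] J. K. Skolfield, L. M. Escobar and A. R. Escobedo, "Derivation and generation of path-based valid inequalities for transmission expansion planning," arXiv:1904.05965.

[11] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.
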